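# Spatial Covariance Estimation when Data are Missing for Arbitrary Reasons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of covariance parameters of a Gaussian random field on a regular grid when the pattern of missing data may depend on the field in any way, including on the missing values. For a Matérn field sampled at $n$ grid points of a fixed domain, in any dimension, we show that the smoothness and the microergodic scale can be estimated consistently whatever fixed fraction of the data is removed. If $n^{1-\eta}$ values remain and $\eta$ is small, the minimax errors are of order $\eta$ for the scale and $\eta/\log n$ for the smoothness, up to a factor $\log\log(1/\eta)$. Our estimator requires $\mathcal O(n\log n)$ operations. Maximum likelihood, in contrast, can be made inconsistent by removing an arbitrarily small fraction of the data. On a growing domain no such guarantee is possible, and the attainable accuracy depends on the shape of the pattern. We determine it for every pattern, up to logarithmic factors, and attain it with a weighted debiased Whittle likelihood. In two dimensions it is the Cheeger constant of the observed region.

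## 1. Introduction

Large gridded data sets are rarely complete, and considerable effort has gone into fitting covariance models around their gaps. Available methods impute the missing values (Stroud et al., 2017; Guinness and Fuentes, 2017), rescale the periodogram (Fuentes, 2007), or fit the periodogram to its exact expectation. The last approach is the Debiased Spatial Whittle likelihood of Guillaumin et al. (2022), developed further by Goodwin et al. (2025) and Walbert et al. (2026). Its theory covers the sampling patterns that satisfy a condition called significant correlation contribution (SCC), provided they are deterministic or independent of the field. This proviso is doubtful in many applications. Cloud cover is related to surface temperature, a coastline is a level set of the topography, and surveys favour interesting terrain.

In this paper we remove the proviso and assume nothing about the mechanism in its place. For independent observations this would be hopeless, since deleting a fraction $q$ of a Gaussian sample can conceal a change of order $q$ in its variance at any sample size. We shall show that densely sampled fields behave differently. Their parameters are visible at about $\log n$ spatial scales, and to falsify one scale a mechanism must cut holes of roughly that scale. Unless it removes almost everything, it must leave some scales nearly intact, and the pattern reveals which ones. On a growing domain the information is concentrated at a single scale, and we show that a geometric index of the pattern then takes over the role of SCC.

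Non-ignorable missingness (Rubin, 1976) is usually handled in geostatistics by modelling the mechanism (Diggle et al., 2010; Pati et al., 2011). Model-free results for independent data go back to Huber (1964), and include the recent work of Ma et al. (2024) and Diakonikolas et al. (2026). Fixed-domain theory for Matérn fields (Zhang, 2004; Loh et al., 2021) treats designs that do not depend on the field. In one dimension, sampling at stopping times has been analysed (Li et al., 2014), whereas partitions that see the whole path can change its quadratic variation at will (Davis et al., 2018). The closest mathematical work we know is that of Balka and Peres (2014) and Angel et al. (2018), who bound the dimension of random sets on which Brownian or fractional Brownian motion appears smoother than it is. To our knowledge, neither consistency nor minimax rates have been established for spatial covariance parameters under unrestricted mechanisms.

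Section 2 fixes notation, Section 3 defines the estimators, and Section 4 studies the sampling patterns. Section 5 contains the main results, and Section 6 discusses their limitations. The longer proofs are in the Supplementary Material that follows the references.

## 2. Notation and assumptions

Let $\Lambda$ be a regular grid with $2^J$ sites along each of $d\ge1$ axes, and put $n=2^{dJ}$. For $0\le j\le J$ it splits into $2^{dj}$ dyadic *cubes of level* $j$. A *pattern* is a non-empty set $S\subset\Lambda$, and the data are $S$ and $(X_s)_{s\in S}$. A *mechanism* is any conditional distribution of $S$ given the complete field.

Let $\mathcal S$ be a class of patterns, and let $\vartheta$ be the parameter vector $\theta$ or one of its components. The *minimax error* $R_\vartheta(\mathcal S)$ is the infimum of those $x$ for which some estimator satisfies
$$P(|\widehat\vartheta-\vartheta|>x)\le 1/4$$
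for all $\theta\in\Theta$ and all mechanisms with values in $\mathcal S$. We consider both standard asymptotic frameworks.

**Assumption 1 (Fixed domain).** The grid is $\Lambda=h\mathbb Z^d\cap[0,1)^d$ with $h=2^{-J}$. The field is stationary, Gaussian and centred, with Matérn spectral density
$$f(\omega)=\sigma^2(\kappa^2+|\omega|^2)^{-\nu-d/2},\qquad\omega\in\mathbb R^d .$$
The unknown $\theta=(\sigma,\nu,\kappa)$ lies in a compact box $\Theta\subset(0,\infty)^3$ with non-empty interior.

Here $\sigma$ is the microergodic scale. We treat $\kappa$ as a nuisance parameter, since for $d\le3$ it cannot be estimated consistently even from complete data (Zhang, 2004).

**Assumption 2 (Growing domain).** The grid is $\Lambda=\{0,\dots,2^J-1\}^d$. The field is stationary, Gaussian and centred on $\mathbb Z^d$, with covariance $c(u;\theta)$. Its spectral density $f(\omega;\theta)$ is uniformly bounded above and away from zero. The set $\Theta$ is compact with non-empty interior. For some fixed power of two $\ell$, and all $\gamma,\theta\in\Theta$,
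$$\sup_\omega|f(\omega;\gamma)-f(\omega;\theta)|\lesssim|\gamma-\the\theta|\lesssim\max_{|u|_\infty<\ell}|c(u;\gamma)-c(u;\theta)| .$$

Throughout, $n$ is sufficiently large. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$ and the model. We write $\langle X,\mu\rangle=\int X\,d\mu$, and $\|\cdot\|$ is the spectral norm of a matrix.

## 3. Methodology

### 3.1. Estimation procedure on a fixed domain

*Choice of scales.* Let $\mathcal A_j$ be the set of level-$j$ cubes that meet $S$, let $N_j=|\mathcal A_j|$, and put
$$e_j=\log(2^dN_j/N_{j+1})\ge0,\qquad 0\le j<J,$$
with $e_j=0$ otherwise. This measures the holes that first appear at level $j+1$. Let $e_j^*$ be the largest average of $(e_i)$ over an interval of integers containing $j$. Choose $j_1\in[J/5,2J/5]$ and $j_2\in[3J/5,4J/5]$ to minimise $e^*_j$ over their respective ranges.

*Contrasts.* We use higher-order increments, following Istas and Lang (1997) and Loh et al. (2021). Fix an integer $m>\nu_{\max}+d/2$. Fix distinct points $t_0,\dots,t_M\in[0,1/2)^d$ with dyadic rational coordinates, such that $t_1,\dots,t_M$ are unisolvent for polynomials of degree below $m$. For nodes $y=(y_0,\dots,y_M)$, define the signed measure $\mu_y$ by
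$$\langle X,\mu_y\rangle=X(y_0)-P(y_0),$$
where $P$ is the polynomial of degree below $m$ that interpolates $X$ at $y_1,\dots,y_M$. The weights of $\mu_y$ are invariant under translation and dilation of $y$. Fix $k_*\ge1$ such that they are smooth functions of $y$ on $\max_i|y_i-t_i|_\infty\le2^{-k_*}$.

Let $Q$ be a level-$j$ cube with lowest corner $s_Q$, and let the *offset* $u$ be a site of $[0,2^{-j-1})^d$. The nodes $y_i(Q,u)=s_Q+u+2^{-j}t_i$ are then sites of $Q$.

For $Q\in\mathcal A_j$, the *depth* of $(Q,u)$ is the largest $k\le J-j$ such that the level-$(j+k)$ cube of every node meets $S$. Replace each node by the first observed site in the smallest dyadic cube around it that meets $S$, and call the result $\widetilde y$. Set $\widetilde Z_{Q,u}=\langle X,\mu_{\widetilde y}\rangle$ if the depth is at least $k_*$, and $\widetilde Z_{Q,u}=0$ otherwise.

*Estimates.* With $\varphi(z)=\exp(-z^2/2)$, define
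$$F_j(v)=\text{average of }\varphi(\widetilde Z_{Q,u}/v)\text{ over }Q\in\mathcal A_j\text{ and all offsets }u .$$
This function is non-decreasing. Let $\widehat v_j=\inf\{v>0:F_j(v)\ge2^{-1/2}\}$, and put
$$\widehat\nu=\frac{\log_2(\widehat v_{j_1}/\widehat v_{j_2})}{j_2-j_1},\qquad\widehat\sigma=\frac{2^{j_1\widehat\nu}\,\widehat v_{j_1}}{K(\widehat\nu)},\qquad K(\nu)^2=\int\frac{|\widehat{\mu_t}(\omega)|^2}{|\omega|^{2\nu+d}}\,d\omega, \tag{1}$$
where $\widehat{\mu_t}$ is the Fourier transform of $\mu_t$. If these expressions are undefined we return a fixed value. The contrasts cost $\mathcal O(n)$ operations, and bisection gives $\widehat v_j$ to relative accuracy $1/n$ in $\mathcal O(n\log n)$ operations.

### 3.2. Estimation procedure on a growing domain

Halve $\Lambda$ repeatedly, cycling through the axes, to obtain a binary tree of *boxes*. For a single site put $V(\{s\})=0$ if $s\in S$, and $V(\{s\})=\infty$ otherwise. For a box $Q$ whose halves are labelled so that $V(Q_1)\le V(Q_2)$, put
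$$V(Q)=\min\Big\{\frac{V(Q_1)+V(Q_2)}2,\ V(Q_1)+|Q|^{-1/2}\Big\}. \tag{2}$$

**Definition 1 (Selection index).** The selection index of $S$ is $\rho(S)=V(\Lambda)+n^{-1/2}$.

The recursion also defines weights $w_S$ supported on $S$. Start with unit mass on $\Lambda$. Divide the mass of $Q$ equally between its halves if the first term of (2) attains the minimum, and otherwise give all of it to $Q_1$.

Call the dyadic cubes of side $\ell$ *blocks*, and let $S^\circ$ be the union of the blocks contained in $S$. Let $I_B(\omega)$ be the periodogram of block $B$, and let $\overline I(\omega;\gamma)$ be its expectation under $\gamma$. Let $\Omega$ be the Fourier grid with $2\ell$ frequencies per axis. We define $\widehat\theta$ as a minimiser over $\gamma\in\Theta$ of
$$\sum_{\omega\in\Omega}\Big\{\log\overline I(\omega;\gamma)+\frac{\widehat I(\omega)}{\overline I(\omega;\gamma)}\Big\},\qquad\widehat I=\sum_Bw_{S^\circ}(B)\,I_B, \tag{3}$$
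and as a fixed point of $\Theta$ if $S^\circ$ is empty. This is the debiased Whittle objective applied to a weighted Welch (1967) average of periodograms. Both $\rho(S)$ and $\widehat I$ cost $\mathcal O(n)$ operations.

## 4. Properties of sampling patterns

### 4.1. Nearly intact scales

Define $\eta(S)$ by $|S|=n^{1-\eta(S)}$, and let $\mathcal S_\eta=\{S:\eta(S)\le\eta\}$. If a fraction $p$ of the grid is observed, then $\eta(S)=\log(1/p)/\log n$. The following pigeonhole argument is of a kind familiar in fractal geometry (see, e.g., Hochman and Shmerkin, 2012).

**Lemma 1 (The selected levels).** *If $S\in\mathcal S_\eta$, $j\in\{j_1,j_2\}$ and $k\ge1$, then $e_{j-k}+\dots+e_j$ and $e_j+\dots+e_{j+k}$ are both at most $18dk\eta$.*

*Proof.* We have $\sum_ie_i=\log(n/|S|)\le\eta dJ\log2$. The set $\{j:e_j^*>9d\eta\}$ is covered by intervals on which the average of $(e_i)$ exceeds $9d\eta$. A minimal subcover covers no point more than twice, so the set has fewer than $J/6$ elements. Hence $e^*_{j_1}$ and $e^*_{j_2}$ are at most $9d\eta$. ∎

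### 4.2. Basic properties of the selection index

The functions $n^{-1/2}1_\Lambda$ and $|Q|^{-1/2}(1_{Q_1}-1_{Q_2})$ form the orthonormal Haar basis on $\Lambda$. Let $\|w\|_H$ be the sum of the absolute Haar coefficients of $w$. The next lemma is a duality of the type used in optimal recovery (Donoho, 1994).

**Lemma 2 (Variational form).** *The minimum of $\|w\|_H$ over all $w$ supported on $S$ with $\sum_sw_s=1$ equals $\rho(S)$, and is attained by $w_S$. In particular $\rho(S)\ge|S|^{-1/2}$.*

*Proof.* The coefficient of $w_S$ at $Q$ is zero if the mass is divided, and $w_S(Q)|Q|^{-1/2}$ otherwise. By induction, the coefficients within a box of positive mass sum to $w_S(Q)V(Q)$. Thus $\|w_S\|_H=\rho(S)$.

Conversely, if $D$ is finite and $0\le D\le V(Q)$, then (2) shows that $a=\max\{D-V(Q_1),0\}$ satisfies
$$a\le|Q|^{-1/2},\qquad0\le D-a\le V(Q_1),\qquad D+a\le V(Q_2). \tag{4}$$
Start from $D=V(\Lambda)$, and recursively pass $D-a$ to $Q_1$ and $D+a$ to $Q_2$. The resulting function $D_s$ vanishes on $S$, and all Haar coefficients of $\rho(S)-D_s$ lie in $[-1,1]$. Therefore
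$$\rho(S)=\sum_sw_s\{\rho(S)-D_s\}\le\|w\|_H .$$
Finally, $\|w\|_H\ge\|w\|_2\ge|S|^{-1/2}$. ∎

**Lemma 3 (Discarding incomplete blocks).** *With $\rho(\emptyset)=\infty$, we have $\min\{\rho(S^\circ),1\}\lesssim\rho(S)$.*

*Proof.* Let $V^\circ$ be the recursion for $S^\circ$. Its finite values are at most $\sum_{k\ge1}2^{-k/2}<5/2$. It follows that $\min(V^\circ,4)$ also satisfies (2). The only case to check is $V^\circ(Q_1)<V^\circ(Q_2)=\infty$, where we use $V^\circ(Q_1)+2|Q|^{-1/2}<4$.

A block with a missing site has $V\ge c$, because there are finitely many configurations and each gives $V>0$. Hence $\min(V^\circ,4)\le CV$ on all blocks, for some $C\ge1$. The recursion (2) propagates this inequality to $\Lambda$. ∎

Let $\partial G$ be the set of lattice edges of $\mathbb Z^d$ that leave $G$. The *Cheeger constant* of $S$ is
$$\mathrm{Ch}(S)=\min_{\emptyset\ne G\subset S}|\partial G|/|G| .$$

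**Proposition 1 (Planar patterns).** *If $d=2$, then $\mathrm{Ch}(S)\lesssim\rho(S)\lesssim\mathrm{Ch}(S)\log n$.*

*Proof.* Every Haar function has total variation $\mathcal O(1)$ on $\mathbb Z^2$, so $w_S$ has total variation $\mathcal O(\rho(S))$. Integrating over the level sets of $w_S$ shows that this total variation is at least $\mathrm{Ch}(S)$.

For the other bound, let $G\subset S$. Join each site of $Q_1$ to its translate in $Q_2$ by a straight path. Each edge is used $\mathcal O(|Q|^{1/2})$ times, so the coefficient of $1_G$ at $Q$ is bounded by a constant times the number of edges of $\partial G$ inside $Q$. The constant coefficient is $|G|n^{-1/2}\le|G|^{1/2}\le|\partial G|$. Thus $\|1_G\|_H\lesssim|\partial G|\log n$, and Lemma 2 applies to $1_G/|G|$. ∎

### 4.3. Examples

The following values come directly from (2).

- If $S$ contains a dyadic cube of side $l$, then $\rho(S)\lesssim l^{-d/2}$, however ragged the remainder is.
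- A chequerboard of such cubes has $\rho(S)\asymp l^{-d/2}$. For fixed $l\ge\ell$ it satisfies SCC, yet its index does not tend to zero.
- If exactly one site is missing from each such cube, then $\rho(S)\asymp l^{-d}+n^{-1/2}$.

A *rearrangement* of $S$ is its image under an automorphism of the tree, that is, under repeated exchanges of the two halves of boxes. We write $[S]$ for the class of rearrangements of $S$. Its members have the same holes, nested in the same way but in different positions, and they share the same index.

## 5. Theory

### 5.1. Consistency and minimax rates on a fixed domain

Write $L(\eta)=\log\log(1/\eta)$. Our main result holds on a single event determined by the complete field, and hence for every mechanism.

**Theorem 1 (Convergence rate under any mechanism).** *Under Assumption 1 there is $\eta_0>0$ such that the following holds for every $\theta\in\Theta$. With probability at least $1-1/n$, the estimates (1) satisfy*
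$$|\widehat\sigma-\sigma|\le C\eta L(\eta),\qquad|\widehat\nu-\nu|\le\frac{C\eta L(\eta)}{\log n},$$
*simultaneously for all $\eta\in[n^{-\eta_0},\eta_0]$ and all $S\in\mathcal S_\eta$.*

**Theorem 2 (Lower bound).** *Under Assumption 1, for $0<\eta\le\eta_0$,*
$$R_\sigma(\mathcal S_\eta)\ge c\eta,\qquad R_\nu(\mathcal S_\eta)\ge\frac{c\eta}{\log n}.$$

Minimax errors increase with the class of patterns, so these theorems give the exact condition for consistency.

**Corollary 1 (Consistency).** *Suppose it is known only that at least $N$ of the $n$ values are observed. Then $(\sigma,\nu)$ has a uniformly consistent estimator if and only if $\log N/\log n\to1$. If $N/n\to p\in(0,1)$, the minimax errors for $\sigma$ and $\nu$ are of orders $(\log n)^{-1}$ and $(\log n)^{-2}$, up to a factor $\log\log\log n$.*

The exact likelihood does not share this robustness.

**Proposition 2 (Inconsistency of maximum likelihood).** *Suppose Assumption 1 holds with $\nu$ and $\kappa$ known. For every sufficiently small $q>0$, some mechanism removes at most $qn$ values and makes the maximiser of the Gaussian likelihood of $(X_s)_{s\in S}$ satisfy $\widehat\sigma^2_{\rm ML}\le(1-q)\sigma^2+o_P(1)$.*

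Theorem 1 also covers data that are corrupted rather than removed.

**Corollary 2 (Arbitrary outliers).** *Fix $0<\varepsilon<1/2$. Under Assumption 1, suppose that up to $\varepsilon n$ values, at unknown sites that may depend on the field, are replaced by arbitrary numbers. Then $\sigma$ and $\nu$ can still be estimated at the rates of Corollary 1.*

*Proof.* Let $\delta$ be the pair of bounds in Theorem 1 for $n^{-\eta}=1-2\varepsilon$. Call a set $U$ of at least $(1-\varepsilon)n$ sites *coherent* if the estimates from its subsets of at least $(1-2\varepsilon)n$ sites all lie within $2\delta$ of one another, componentwise. Report the estimate from any coherent set $U$.

On the event of Theorem 1, the uncorrupted set $U_0$ is coherent. Since $|U\cap U_0|\ge(1-2\varepsilon)n$, the reported estimate is within $2\delta$ of the estimate from $U\cap U_0$, and so within $3\delta$ of the truth. ∎

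This last estimator uses exhaustive search, and we do not claim that it is computationally efficient.

### 5.2. Minimax rates on a growing domain

**Theorem 3 (Accuracy for every pattern).** *Suppose Assumption 2 holds.*

*(a) With probability at least $1-1/n$, the minimiser of (3) satisfies $|\widehat\theta-\theta|\le C\rho(S)\log n$ simultaneously for all patterns $S$.*

*(b) For every pattern $S_0$,*
$$\frac{c\,\rho(S_0)}{\log n}\le R_\theta([S_0])\le C\rho(S_0)\log n .$$

*(c) For every $q\in(0,1)$, we have $R_\theta(\{S:|S|\ge(1-q)n\})\ge cq$.*

Part (c) shows that Corollary 1 has no growing-domain counterpart. Parts (a) and (b) show that a single estimator is nearly optimal for all shapes of pattern at once. By Proposition 1, the rate in the plane is $\mathrm{Ch}(S)$ up to logarithmic factors.

These guarantees can be added to an existing estimator at no asymptotic cost. Let $\delta(S)$ be the bound in (a). Given any $\widetilde\theta$, report it if $|\widetilde\theta-\widehat\theta|\le2\delta(S)$, and report $\widehat\theta$ otherwise. On the event in (a), the error is at most $3\delta(S)$ for every mechanism. If the mechanism happens to be benign and $\widetilde\theta-\theta=\mathcal O_P(|S|^{-1/2})$, then by Lemma 2 we report $\widetilde\theta$ with probability tending to one.

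### 5.3. Lemmata required for the theorems

Let $v_j^2$ be the variance of $\langle X,\mu_{2^{-j}t}\rangle$, and let $\beta=\min(\nu_{\min},1)/2$.

**Lemma 4 (Contrasts).** *Suppose Assumption 1 holds.*

*(a) We have $v_j=\sigma K(\nu)2^{-j\nu}\{1+\mathcal O(2^{-j})\}$, and $K$ is smooth and positive near the range of $\nu$.*

*(b) For each level-$j$ cube $Q$, let $y_Q$ and $y'_Q$ be node configurations in $Q$. Suppose that, in the maximum norm, both lie within $2^{-j-k_*}$ of a common translate of $2^{-j}t$, and within $\epsilon2^{-j}$ of each other, where $\epsilon\le1$. Then the covariance matrices of $(\langle X,\mu_{y_Q}\rangle)_Q$ and $(\langle X,\mu_{y_Q}-\mu_{y'_Q}\rangle)_Q$ have spectral norms $\mathcal O(v_j^2)$ and $\mathcal O(\epsilon^{2\beta}v_j^2)$, respectively.*

All our lower bounds use the following two-point argument.

**Lemma 5 (Coinciding fields).** *Suppose that fields $X,X'$ with parameters $\theta,\theta'$ can be coupled so that, with probability at least $0.9$, they agree on some member of $\mathcal S$. Then $R_\vartheta(\mathcal S)\ge|\vartheta-\vartheta'|/2$.*

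*Proof.* Let $S$ be the first such member, or a fixed member if there is none. The conditional laws of $S$ given $X$ and given $X'$ are mechanisms. The two data sets are equal with probability at least $0.9$. For $x<|\vartheta-\vartheta'|/2$, the two probabilities of an error above $x$ therefore sum to at least $0.9$. ∎

The last lemma is a version of the Gaussian fixed-point walk of Liu et al. (2022).

**Lemma 6 (Steps of prescribed length).** *For $0<a\le1$ there are standard normal variables $W,W'$ with $P(|W-W'|\ne a)\le C\exp\{-\pi^2/(2a^2)\}$.*

## 6. Discussion

We have determined how much an unknown missingness mechanism can distort covariance estimation. On a fixed domain the number of observations alone limits the distortion, which vanishes even if 99 per cent of the data are removed by an adversary who sees the whole field. The worst-case rates are slow, but Theorem 2 shows that this is unavoidable. On a growing domain the guarantee must come from the shape of the pattern. In both cases the relevant quantity can be computed from the pattern, so no untestable assumption about the mechanism is needed.

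Our upper and lower bounds differ by the factor $L(\eta)$ on a fixed domain, and by $(\log n)^2$ on a growing domain. We have not optimised constants or studied finite-sample performance. Three further problems remain open: [1] an analogue of Theorem 1 with measurement error or non-Gaussian fields; [2] the largest $\eta$ at which $\nu$ alone remains estimable; and [3] a pattern-by-pattern rate on a fixed domain.

## Supplementary Material: proofs of lemmata, propositions and theorems

We use the wavelet characterisation of Sobolev norms (Meyer, 1992, Chapters 2–3). Take a compactly supported orthonormal wavelet basis of $L^2(\mathbb R^d)$ of class $C^{m+1}$, with the scaling functions placed at level $0$. For $0\le r\le m$, the squared $H^{-r}$ norm of a distribution is equivalent to the sum of its squared coefficients, weighted by $2^{-2ri}$ at level $i$. By interpolation the constants are uniform in $r$.

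Write the basis functions as $2^{d|\lambda|/2}\psi_\lambda$, where $|\lambda|$ is the level, so that the $\psi_\lambda$ are uniformly bounded. Under Assumption 1, the choice $r=\nu+d/2$ gives, for every finitely supported measure $\mu$,
$$\operatorname{var}\langle X,\mu\rangle\asymp\sum_\lambda2^{-2\nu|\lambda|}\langle\psi_\lambda,\mu\rangle^2. \tag{5}$$

### Proof of Lemma 4

(a) A change of variables gives
$$v_j^2=\sigma^22^{-2j\nu}\int|\widehat{\mu_t}(\omega)|^2(\kappa^24^{-j}+|\omega|^2)^{-\nu-d/2}\,d\omega .$$
Dropping $\kappa^24^{-j}$ changes the last factor by $\mathcal O(2^{-j}|\omega|^{-2\nu-d-1})$. Since $|\widehat{\mu_t}(\omega)|\lesssim\min(|\omega|^m,1)$ and $2m>2\nu+1$, the error is integrable. The same bound permits differentiation of $K$ under the integral sign.

(b) Let $\mu_Q=\mu_{y_Q}-\mu_{y'_Q}$, and apply (5) to $\sum_Qa_Q\mu_Q$ with $\sum_Qa_Q^2=1$. At each level, $\mu_Q$ interacts with $\mathcal O(1)$ wavelets.

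At a level $i\ge j$, each wavelet meets $\mathcal O(1)$ cubes, and
$$|\langle\psi_\lambda,\mu_Q\rangle|\lesssim\min(1,\epsilon2^{i-j})\le(\epsilon2^{i-j})^\beta .$$
At a level $i<j$, each wavelet meets $\mathcal O(2^{(j-i)d})$ cubes. Subtract its Taylor polynomial of degree $m-1$ at a point of $Q$. The remainder on $Q$ is $\mathcal O(2^{-(j-i)m})$, with gradient $\mathcal O(2^j2^{-(j-i)m})$. Hence $|\langle\psi_\lambda,\mu_Q\rangle|\lesssim\epsilon2^{-(j-i)m}$.

By the Cauchy–Schwarz inequality, the variance is at most a constant times
$$\sum_{i\ge j}2^{-2\nu i}(\epsilon2^{i-j})^{2\beta}+\epsilon^2\sum_{i<j}2^{-2\nu i}2^{(j-i)(d-2m)}\lesssim\epsilon^{2\beta}2^{-2\nu j}.$$
The same calculation with $\epsilon=1$ applies to $\mu_Q=\mu_{y_Q}$. ∎

### Proof of Theorem 1

Write $Z_{Q,u}=\langle X,\mu_{y(Q,u)}\rangle$ for the complete-data contrast. Let $j\in[J/5,4J/5]$, and let $v$ range over the values $v_j(1+i/n)$ with integer $|i|\le n/2$. For given $j,u,v$, the variables
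$$\zeta_Q=\varphi(Z_{Q,u}/v)-(1+v_j^2/v^2)^{-1/2}$$
are centred and bounded by one.

*Step 1: an event that serves for all patterns.* To each possible sequence $(\mathcal A_0,\dots,\mathcal A_i)$ assign the code length
$$H_i=\sum_{l<i}\Big\{\log n+\log\binom{2^dN_l}{N_{l+1}}\Big\}.$$
The sum of $e^{-H_i}$ over all such sequences is at most one.

Let $\mathcal D$ be a fixed set of level-$j$ cubes. The function $\varphi$ is Lipschitz, so Lemma 4(b) and Gaussian concentration show that $\sum_{Q\in\mathcal D}\zeta_Q$ is sub-Gaussian with variance proxy $C|\mathcal D|$. For $1\le k\le j$, let $\mathcal D_k$ consist of the level-$j$ cubes whose ancestor at level $j-k$ meets $S$ but whose ancestor at level $j-k+1$ does not. This set is determined by $(\mathcal A_0,\dots,\mathcal A_{j-k+1})$.

There are polynomially many choices of $j,k,u,v$. A union bound therefore gives, with probability at least $1-1/(2n)$, for all these choices and all $S$,
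$$\Big|\sum_{\text{all }Q}\zeta_Q\Big|\lesssim(2^{dj}\log n)^{1/2},\qquad\Big|\sum_{Q\in\mathcal D_k}\zeta_Q\Big|\lesssim\{|\mathcal D_k|(H_{j-k+1}+\log n)\}^{1/2}. \tag{6}$$

Next let $k_*\le k\le J-j$, and let $\mathcal B\subset\mathcal A_j$ contain $b\ge1$ cubes. For $Q\in\mathcal B$, let $y'_Q$ be obtained by moving each node of $y(Q,u)$ to any site in the same level-$(j+k)$ cube. We claim that with probability at least $1-1/(2n)$, for all such choices,
$$\sum_{Q\in\mathcal B}\frac{|\langle X,\mu_{y'_Q}\rangle-Z_{Q,u}|}{v_j}\lesssim2^{-\beta k}\Big[\{b(H_j+\log n)\}^{1/2}+b\{\log(eN_j/b)\}^{1/2}\Big]. \tag{7}$$

To prove this, put $y_Q^{k-1}=y(Q,u)$. For $k\le l\le J-j$, let $y_Q^l$ consist of the lowest corners of the level-$(j+l)$ cubes that contain the nodes of $y'_Q$. Then $y_Q^{J-j}=y'_Q$. By Lemma 4(b), for fixed nodes and signs, the sum
$$\sum_{Q\in\mathcal B}\pm\langle X,\mu_{y_Q^l}-\mu_{y_Q^{l-1}}\rangle/v_j$$
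is Gaussian with variance $\mathcal O(b2^{-2\beta l})$. Given $\mathcal B,u,k,l$, there are at most $e^{Cb(l-k+1)}$ choices of nodes and signs. A union bound shows that all these sums are at most a constant times
$$2^{-\beta l}b^{1/2}\Big\{H_j+\log n+\log\binom{N_j}{b}+b(l-k+1)\Big\}^{1/2}.$$
Summing over $l$ proves (7). The remainder of the proof is deterministic.

*Step 2: counting.* Fix $\eta\in[n^{-\eta_0},\eta_0]$, $S\in\mathcal S_\eta$ and $j\in\{j_1,j_2\}$, and write $N=N_j$. Take $\eta_0$ so small that $e^{18d\eta_0}\le2^{1/8}$ and $n^{\eta_0}\le2^{J/20}$. For $1\le k\le j$, Lemma 1 gives
$$2^{dk}N_{j-k}\le Ne^{18dk\eta}\le N2^{k/8}. \tag{8}$$
Taking $k=j$ shows that $N\ge2^{dj-j/8}$. Since $j\ge J/5$, it follows that
$$J^2\lesssim N\eta2^{-j/2},\qquad(2^{dj}\log n)^{1/2}\lesssim N\eta. \tag{9}$$

Among the $2^dN_{j-k}$ children of the cubes in $\mathcal A_{j-k}$, the fraction that miss $S$ is at most $e_{j-k}\le18dk\eta$. The logarithm of the corresponding binomial coefficient is thus $\mathcal O\{N_{j-k}k\eta\log(1/\eta)\}$. Combining this with (8) and (9) yields
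$$|\mathcal D_k|\lesssim N\eta2^{k/4},\qquad H_{j-k+1}+\log n\lesssim N\eta2^{-k/2}\log(1/\eta). \tag{10}$$

*Step 3: large holes.* Let $k_0=\lceil C_0L(\eta)\rceil\ge k_*$, where $C_0$ is a large constant. The sets $\mathcal A_j,\mathcal D_1,\dots,\mathcal D_j$ partition the level-$j$ cubes. By (8), the sets $\mathcal D_k$ with $k\le k_0$ together contain at most $N(e^{18dk_0\eta}-1)\lesssim Nk_0\eta$ cubes. For the remaining sets, (6) and (10) give
$$\sum_{k>k_0}\Big|\sum_{Q\in\mathcal D_k}\zeta_Q\Big|\lesssim N\eta\{\log(1/\eta)\}^{1/2}\sum_{k>k_0}2^{-k/8}\lesssim N\eta .$$
The sum over all cubes is $\mathcal O(N\eta)$ by (6) and (9). Subtracting, we obtain for every $u$ and $v$
$$\Big|\sum_{Q\in\mathcal A_j}\zeta_Q\Big|\lesssim N\eta L(\eta). \tag{11}$$

*Step 4: small holes.* Let $b_{k,u}$ be the number of $Q\in\mathcal A_j$ for which $(Q,u)$ has depth $k$. At depth $J-j$ we have $\widetilde Z_{Q,u}=Z_{Q,u}$.

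At a depth $k<J-j$, some node lies in a level-$(j+k+1)$ cube that misses $S$ although its parent meets $S$. Such cubes contain at most $Ne_{j+k}2^{(J-j)d}$ sites in total. There are $2^{(J-j-1)d}$ offsets, and each map $(Q,u)\mapsto y_i(Q,u)$ is injective. Hence the average of $b_{k,u}$ over $u$ is $\mathcal O(Ne_{j+k})$.

We now bound the average over $u$ of
$$\sum_{Q\in\mathcal A_j}|\varphi(\widetilde Z_{Q,u}/v)-\varphi(Z_{Q,u}/v)| .$$
Since $0\le\varphi\le1$, the depths $k\le k_0$ contribute $\mathcal O(Nk_0\eta)$ by Lemma 1. For $k>k_0$ we use (7), whose right-hand side is increasing and concave in $b\in[0,N]$. The average of $b_{k,u}$ is $\mathcal O(Nk\eta)$. By Jensen's inequality and (10), these depths contribute at most a constant times
$$\sum_{k>k_0}2^{-\beta k}kN\eta\{\log(1/\eta)\}^{1/2}\lesssim N\eta .$$

*Step 5: conclusion.* Combining Step 4 with (11) gives
$$|F_j(v)-(1+v_j^2/v^2)^{-1/2}|\lesssim\eta L(\eta)$$
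at all the chosen values of $v$. The subtracted function equals $2^{-1/2}$ at $v=v_j$, and its derivative with respect to $v/v_j$ is bounded below on $[1/2,3/2]$. Since $F_j$ is monotone, we conclude that $|\widehat v_j/v_j-1|\lesssim\eta L(\eta)$ when $\eta_0$ is small enough.

As $2^{-j}\le\eta$, Lemma 4(a) now gives
$$\log\widehat v_j=\log\{\sigma K(\nu)\}-j\nu\log2+\mathcal O\{\eta L(\eta)\},\qquad j=j_1,j_2 .$$
Because $j_2-j_1\ge J/5$, substitution into (1) proves the bound for $\widehat\nu$, and then the bound for $\widehat\sigma$. ∎

### Proof of Theorem 2

Fix $\theta$ in the interior of $\Theta$, and let $r=c_0\eta$ for a small constant $c_0$. Let $\theta'$ be either $(\sigma e^r,\nu,\kappa)$ or $(\sigma,\nu+r/J,\kappa)$. By Lemma 5 it suffices to couple the two fields so that, with probability at least $0.9$, they agree at $n^{1-\eta}$ sites or more. Let $\Sigma,\Sigma'$ be their covariance matrices on $\Lambda$.

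*Step 1: matrix inequalities.* For $\omega\in[-\pi/h,\pi/h]^d$ we have $f(\omega)\gtrsim h^{2\nu+d}$. Parseval's identity gives
$$\Sigma\succeq ch^{2\nu}I. \tag{12}$$
For either choice of $\theta'$, the spectral densities satisfy $|f'-f|\lesssim r\{1+J^{-1}\log(2+|\omega|)\}f$. Summing over the aliases $\omega+2\pi k/h$ bounds the difference of the aliased densities by a constant times
$$rf(\omega)+rh^{2\nu+d}\sum_{k\ne0}|k|^{-2\nu-d}(1+\log|k|)\lesssim rf(\omega).$$
Hence $-Cr\Sigma\preceq\Sigma'-\Sigma\preceq Cr\Sigma$.

Let $B$ be the matrix with two kinds of column: the non-zero restrictions to $\Lambda$ of $2^{-\nu|\lambda|}\psi_\lambda$ for $|\lambda|<J$, and the vectors $h^\nu1_{\{s\}}$ for $s\in\Lambda$. From now on $\lambda$ indexes all these columns. At each level $i\ge J$, every wavelet meets $\mathcal O(1)$ sites and every site meets $\mathcal O(1)$ wavelets. These levels therefore contribute at most $Ch^{2\nu}I$ to the quadratic form (5). Together with (12), this gives
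$$cBB^T\preceq\Sigma\preceq CBB^T .$$

*Step 2: the coupling.* Choose a constant $\tau>0$ with $\tau^2BB^T\preceq\Sigma/2$, and put $\Gamma=\Sigma-\tau^2BB^T$. Then
$$\Sigma'-\tau^2BB^T=\Gamma^{1/2}(I+E)\Gamma^{1/2},\qquad\|E\|\lesssim r .$$
For a standard Gaussian vector $G$, let
$$Y=\Gamma^{1/2}G,\qquad Y'=\Gamma^{1/2}(I+E)^{1/2}G,\qquad\delta=\tau^{-1}B^T(BB^T)^{-1}(Y'-Y).$$
Thus $Y'-Y=\tau B\delta$ and $\|\operatorname{cov}\delta\|\lesssim r^2$.

Given $G$, draw independent pairs $(W_\lambda,W'_\lambda)$ of standard normal variables. Couple each pair so that $W_\lambda=W'_\lambda+\delta_\lambda$ with the largest possible probability, which is $q_\lambda=2\Phi(-|\delta_\lambda|/2)$, where $\Phi$ is the standard normal distribution function. Call this event a success. Each of $W$ and $W'$ is independent of $G$, so
$$X=Y+\tau BW,\qquad X'=Y'+\tau BW'$$
are Gaussian with covariances $\Sigma$ and $\Sigma'$. Moreover, $X-X'=\tau B(W-W'-\delta)$.

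Let $\mathcal I(s)$ be the set of columns that do not vanish at $s$. The two fields agree on the set $S$ of sites $s$ for which all columns in $\mathcal I(s)$ succeed.

*Step 3: the size of $S$.* We use the weighted second-moment method for percolation on trees (Lyons, 1990). First,
$$-\log q_\lambda\lesssim|\delta_\lambda|+\delta_\lambda^2\lesssim r+\delta_\lambda^2/r .$$
The moment generating function of a Gaussian quadratic form then gives, for small $r$ and any set $\mathcal I$ of columns,
$$\mathrm E\prod_{\lambda\in\mathcal I}q_\lambda^{-1}\le e^{Cr|\mathcal I|}. \tag{13}$$
Compact support of the wavelets implies
$$|\mathcal I(s)\cap\mathcal I(s')|\lesssim\log\frac{e}{h+|s-s'|_\infty}.$$
Put $P_s=\prod_{\lambda\in\mathcal I(s)}q_\lambda$. By (13) and Jensen's inequality, for small $c_0$,
$$\mathrm E\log(1/P_s)\le CrJ\le10^{-3}\eta\log n. \tag{14}$$

Suppose first that $n^{-\eta}>1/4$. Then $1-n^{-\eta}\ge(\eta\log n)/2$, while (14) bounds $\mathrm E(1-|S|/n)$. Markov's inequality gives the result.

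Suppose now that $n^{-\eta}\le1/4$, and let $T=n^{-1}\sum_{s\in S}P_s^{-1}$. Then $\mathrm ET=1$, and by (13) and Jensen's inequality,
$$\mathrm ET^2=\frac1{n^2}\sum_{s,s'}\mathrm E\prod_{\lambda\in\mathcal I(s)\cap\mathcal I(s')}q_\lambda^{-1}\le\Big\{\frac1{n^2}\sum_{s,s'}\Big(\frac e{h+|s-s'|_\infty}\Big)^{1/2}\Big\}^{Cr}=1+\mathcal O(r).$$
Hence $T\ge3/4$ with probability at least $0.95$, if $c_0$ is small.

By (14), the terms of $T$ with $P_s^{-1}>n^{\eta/2}$ have total expectation at most $0.002$. They therefore sum to at most $1/4$ with probability at least $0.99$. When both events occur, the other terms sum to at least $1/2$, and so
$$|S|\ge n^{1-\eta/2}/2\ge n^{1-\eta}.\qquad∎$$

### Proof of Proposition 2

Let $A=\Sigma^{-1}$ and $U=AX/\|A\|^{1/2}$, so that $\operatorname{cov}U\preceq I$. By (12), $\|A\|\lesssim h^{-2\nu}$.

All but $o(n)$ sites $s$ are the node $y_0$ of a contrast on $\Lambda$ at a level $J-\mathcal O(1)$. For these sites, Lemma 4(a) bounds the conditional variance $1/A_{ss}$ by $Ch^{2\nu}$, whence $\operatorname{var}U_s\ge c$. Apply Gaussian concentration to the sum over $s$ of a fixed non-negative, non-zero Lipschitz minorant of $1\{U_s^2>2\}$. With probability tending to one, this shows that at least $c'n$ sites have $U_s^2>2$.

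For $q<c'$, remove a set $D$ of $\lfloor qn\rfloor$ such sites whenever this is possible, and otherwise remove nothing. In the first case, block inversion gives
$$X_S^T\Sigma_{SS}^{-1}X_S=X^TAX-\|A\|\,U_D^TA_{DD}^{-1}U_D\le X^TAX-2|D| .$$
The left-hand side equals $|S|\widehat\sigma^2_{\rm ML}/\sigma^2$, and $X^TAX\sim\chi^2_n$. The claim follows because $(1-2q)/(1-q)\le1-q$. ∎

### Proof of Lemma 6

Let $\phi$ be the standard normal density, and define
$$F_+(x)=\sum_{k\ge1}(-1)^{k-1}\phi(x+ka),\qquad F_-(x)=\sum_{k\ge0}(-1)^k\phi(x-ka).$$
Both satisfy $F_\pm(x)+F_\pm(x-a)=\phi(x)$. The alternating series test gives $F_+\ge0$ on $[-a,\infty)$ and $F_-\ge0$ on $(-\infty,0]$. By Poisson summation,
$$|F_+-F_-|\lesssim a^{-1}e^{-\pi^2/(2a^2)} .$$

Let $F$ equal $F_-$ below $-a$, $F_+$ above $0$, and $\min(F_-,F_+)$ in between. Then $\phi(x)-F(x)-F(x-a)$ is non-negative and vanishes outside $[-a,a]$. Its integral is $\mathcal O(e^{-\pi^2/(2a^2)})$. Place mass $F(x)\,dx$ at each of the points $(x,x+a)$ and $(x+a,x)$, and place the remaining mass on the diagonal. Both marginals of this distribution are standard normal. ∎

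### Proof of Theorem 3

*Part (a).* Fix $\omega\in\Omega$, and put $\zeta_s=I_B(\omega)-\overline I(\omega;\theta)$ for $s\in B$, using the complete field. Each Haar coefficient of $\zeta$ is a centred quadratic form in $X$ whose matrix has bounded Frobenius norm. The covariance matrix of $X$ has bounded spectral norm, so the coefficient has bounded variance. Being a Gaussian quadratic form, it exceeds $x$ in absolute value with probability at most $2e^{-cx}$.

Thus, with probability at least $1-1/n$, all these coefficients are $\mathcal O(\log n)$ for all $\omega\in\Omega$. On this event, Lemma 2 gives, for every $S$ with $S^\circ\ne\emptyset$,
$$\Delta:=\max_{\omega\in\Omega}|\widehat I(\omega)-\overline I(\omega;\theta)|\lesssim\rho(S^\circ)\log n .$$

The expected periodogram is an average of the spectral density. It is therefore bounded above and away from zero, and is Lipschitz in the parameter. Its Fourier coefficients at the lags $|u|_\infty<\ell$ are fixed positive multiples of $c(u;\gamma)$, and they are not aliased on $\Omega$. By Assumption 2,
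$$\sum_{\omega\in\Omega}\{\overline I(\omega;\gamma)-\overline I(\omega;\theta)\}^2\gtrsim|\gamma-\theta|^2 .$$
Since $x-\log x-1\gtrsim(x-1)^2$ on compact subsets of $(0,\infty)$, the objective (3) at $\gamma$ exceeds its value at $\theta$ by at least $c|\gamma-\theta|^2-C\Delta|\gamma-\theta|$. Hence $|\widehat\theta-\theta|\lesssim\Delta$. Lemma 3 and the boundedness of $\Theta$ complete the proof of (a).

*Part (b).* The upper bound follows from (a), since $\rho$ is constant on $[S_0]$.

For the lower bound, let $\alpha=(\log n)^{-1/2}$. We first construct standard Gaussian vectors $\xi,\xi'$ on $\Lambda$ such that, with probability tending to one uniformly in $S_0$,
$$\xi_s-\xi'_s=\alpha\rho(S_0)\quad\text{for all }s\text{ in some rearrangement of }S_0. \tag{15}$$
We draw their Haar coefficients from the root downwards. Let $V$ refer to $S_0$, and let $D(Q)$ be the average over $Q$ of $\rho(S_0)-(\xi-\xi')/\alpha$.

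Couple the two constant coefficients so that they differ by $\alpha$ with probability $1-\mathcal O(\alpha)$. On this event $D(\Lambda)=V(\Lambda)$, and we match $\Lambda$ to itself.

Suppose that a box $Q$ has been matched to a box $Q^0$ of the same size, with $0\le D(Q)\le V(Q^0)$. Let $a$ be given by (4) for the box $Q^0$ and the value $D(Q)$. Draw the two coefficients at $Q$ from Lemma 6 with step $\alpha a|Q|^{1/2}\le\alpha$, taking them equal if $a=0$. Unless this draw fails, the values of $D$ on the two halves of $Q$ are $D(Q)-a$ and $D(Q)+a$, in some order. Match these halves to $Q^0_1$ and $Q^0_2$, respectively. By (4) the construction can continue. After any failure, take the remaining coefficients of $\xi$ and $\xi'$ to be equal standard normal variables.

Every coefficient is standard normal given the earlier draws, so $\xi$ and $\xi'$ are standard Gaussian vectors. The total probability of failure is $\mathcal O(\alpha+n^{1-\pi^2/2})$. If no failure occurs, the matching is an automorphism of the tree, and $D=0$ at every site matched to a site of $S_0$. This proves (15).

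Now choose a constant $\tau>0$ such that $f_0=(2\pi)^{-d}\tau^2$ is at most half the lower bound on the spectral densities. Obtain fields $Y,Y'$ with spectral densities $f(\cdot;\theta)-f_0$ and $f(\cdot;\theta')-f_0$ by applying their square-root filters to the same white noise, independent of $(\xi,\xi')$. Then
$$\operatorname{var}(Y_s-Y'_s)\lesssim|\theta-\theta'|^2 .$$
Take $|\theta-\theta'|=c\rho(S_0)/\log n$ with $c$ small. With probability at least $1-1/n$, all the ratios
$$z_s=\frac{Y'_s-Y_s}{\tau\alpha\rho(S_0)}$$
lie in $[-1,1]$. Otherwise truncate them to this interval. With a further independent standard Gaussian vector $G$, put
$$X_s=Y_s+\tau\{z_s\xi_s+(1-z_s^2)^{1/2}G_s\},\qquad X'_s=Y'_s+\tau\{z_s\xi'_s+(1-z_s^2)^{1/2}G_s\}.$$
Given $(Y,Y')$, each expression in braces is standard white noise. Hence $X$ and $X'$ have parameters $\theta$ and $\theta'$. When (15) holds and there is no truncation, they agree on a rearrangement of $S_0$. Lemma 5 gives the lower bound.

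*Part (c).* Construct $Y,Y'$ in the same way, with $|\theta-\theta'|=cq$. Given these fields, couple $X_s\sim N(Y_s,\tau^2)$ and $X'_s\sim N(Y'_s,\tau^2)$ maximally, independently across sites. The expected fraction of sites at which they differ is at most $C|\theta-\theta'|$, which is below $q/10$ for small $c$. Markov's inequality and Lemma 5 complete the proof. ∎
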